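# Condition-Based Production Beyond Poisson Deterioration: Pathwise Monotonicity and Bayes-Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem Definition:** A machine earns more and wears faster when it is run harder, and it is serviced on a fixed date. For Poisson deterioration with a known base rate, Drent, Drent, and Arts showed that the optimal production rate decreases in the deterioration level, the time to maintenance, and the base rate. We ask how much of this structure survives under other deterioration processes and under learning.

**Methodology/Results:** We treat production as a time change of a Markov process, allow time-sharing between production rates, and prove a comparison theorem that orders entire optimal usage paths under a coupling. We apply it to maintenance costs that are increasing, convex and Lipschitz apart from a failure surcharge. All three monotonicity properties then hold for every driftless increasing Lévy process with finite mean. When the shock rate is unknown, with any prior having finite moments, the Bayes-optimal policy decreases in the deterioration level and, in the likelihood ratio order, in the belief. Monotonicity in time can fail. For unit shocks, two-level maintenance costs and power revenue and deterioration functions, we characterize the priors for which it holds at every failure surcharge.

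**Managerial Implications:** In these models, a worn or suspect machine should be run more slowly even when production also yields information. Speeding up as maintenance approaches can be wrong when the deterioration rate is uncertain.

## 1. Introduction

When maintenance dates are fixed long in advance, the production rate is the operator's main means of managing wear. Condition-based production adjusts this rate in response to sensor readings. Structural results tell the operator in which direction to respond.

The main theorem of Drent et al. (2024, Theorem 1) gives three such directions: the optimal rate decreases in the deterioration level, in the time to maintenance, and in the base rate. It assumes that wear arrives in unit jumps at a known Poisson rate. This excludes shocks of random size and gradual wear of gamma type. It also excludes unknown rates, for which those authors propose a heuristic and leave the optimal policy uncharacterized.

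We remove both restrictions by measuring time in cumulative usage. On this clock, deterioration is uncontrolled and a policy only determines how fast the clock runs. The maximum and minimum of two policies are again policies, and together they earn the same revenue as the original pair.

Our contributions are as follows.

1. We prove a comparison theorem for Markov deterioration models whose expected maintenance cost accrues at a state-dependent rate (Theorem 1). It orders optimal usage almost surely over the whole horizon under a suitable coupling, and it orders the optimal feedback rules.
2. We extend all three conclusions of Drent et al. to driftless increasing Lévy processes with finite mean (Corollary 1). These include gamma, inverse Gaussian and compound Poisson processes.
3. We prove that the Bayes-optimal policy is monotone in the deterioration level and the belief. This covers an unknown shock rate with any prior having finite moments, and a gamma process with a conjugate prior on its unknown scale (Theorem 2).
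4. For unit shocks, two-level costs and power functions, we determine exactly which priors preserve monotonicity in time for all failure surcharges (Theorem 3).

Items 2 and 3 use the cost class (3) below. Time-sharing between rates is allowed throughout, and Remarks 1 and 2 identify cases in which it is not needed.

Section 2 discusses earlier work and §3 sets up the model. Section 4 contains the comparison theorem, §5 treats learning, and §6 concludes. Proofs are in Appendix A.

## 2. Literature Review

Condition-based production was introduced by uit het Broek et al. (2020), who solve the deterministic problem and study the stochastic one numerically. Sun et al. (2023) analyze a robust version that does not posit a parametric deterioration process. The closest work is Drent et al. (2024), which analyzes the Hamilton–Jacobi–Bellman (HJB) equations of the Poisson model. We cite its results by their arXiv numbering. To our knowledge, its main theorem has not been extended to Lévy deterioration or to the Bayes-optimal policy.

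Monotone policies under learning are known for replacement decisions (Drent et al. 2023, Verleijsdonk et al. 2024). There the operator does not choose the speed at which wear and information accumulate. Baradel and Cormier (2024) do study a controlled Poisson intensity with an unknown factor. They reduce the posterior to two statistics, as we do in §5, and characterize the value function as a viscosity solution. In dynamic pricing, Zhao and Zheng (2000) show that monotonicity in time can fail when reservation prices change over time. In our model the primitives are stationary, and the failure comes from learning.

Our method combines existing ideas. Random time changes are treated by Ethier and Kurtz (1986, Chapter 6) and serve as strategies in continuous-time bandit problems (El Karoui and Karatzas 1994). Exchanging two decisions for their maximum and minimum is the argument of Topkis (1998). Dianetti et al. (2021) apply it to trajectories of diffusions with controlled drift. We apply it to usage clocks, which lets us compare systems that have different horizons and fail at different times.

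## 3. Problem Formulation

Increasing and decreasing are meant weakly. Production at rate $s\in[0,\bar s]$ earns revenue at rate $r(s)$ and accumulates *usage* at *speed* $f(s)$.

**Assumption 1.** The functions $r$ and $f$ are continuous and increasing, $r(0)=f(0)=0$, and $f(s)>0$ for $s>0$.

A nonzero $r(0)$ would only add a constant to the profit functional (1) of Drent et al. (2024). Put $\bar a=f(\bar s)$, and let $R$ be the least concave function on $[0,\bar a]$ with $R(f(s))\ge r(s)$ for all $s$. Then $R(a)$ is the best revenue rate at average speed $a$ when time may be shared between two production rates. It is continuous and increasing, and $R(0)=0$.

The system's state lies in a Polish space $E$ and may include a belief about unknown parameters. As a function of usage $\theta$, the state $Z_\theta$ has law $P_z$ when started at $z$, where $(P_z)$ is a Borel family of laws on càdlàg paths. The system fails at the first usage $\zeta$ at which $Z$ enters a closed set $D$, and $Z$ is constant afterwards. Let $k:E\to[0,\infty)$ be Borel and zero on $D$, and write
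$$A_\theta=\int_0^\theta k(Z_v)\,dv .$$

A *realization* is a càdlàg process $Z$, adapted to a filtration $(\mathcal G_\theta)$ satisfying the usual conditions, such that:

- $\mathbb E A_\theta<\infty$ for all $\theta$;
- for every bounded stopping time $S$, the law of $Z_{S+\cdot}$ given $\mathcal G_S$ is $P_{Z_S}$.

The initial state may be random. Maintenance in state $z$ costs $c(z)$, and $k$ is the rate at which this cost accrues in expectation.

**Assumption 2.** Every $z$ has a realization started at $z$, and in it $\mathbb E\,c(Z_S)=c(z)+\mathbb E A_S$ for all bounded stopping times $S$.

A *policy* for horizon $t$ specifies the usage $\Theta_u$ accumulated by each calendar time $u\in[0,t]$. We require
$$\Theta_0=0,\qquad 0\le\Theta_v-\Theta_u\le\bar a(v-u)\ \text{ for }u\le v,\qquad \Theta_t\le\zeta .$$
Each $\Theta_u$ must also be a $(\mathcal G_\theta)$-stopping time, which expresses non-anticipation. The state at calendar time $u$ is $Z_{\Theta_u}$. Let $\mathcal U_t$ be the set of policies. Up to the constant $-c(z)$, the expected profit is
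$$J(\Theta)=\mathbb E\Big[\int_0^tR(\dot\Theta_u)\,du-A_{\Theta_t}\Big].$$

The first result shows that the optimal profit does not depend on the realization.

**Lemma 1.** *There is a Borel function $V\ge0$, Lipschitz in $t$ with constant $R(\bar a)$, such that $\sup_{\mathcal U_t}J=\mathbb E\,V(Z_0,t)$ in every realization. Moreover,*
$$\mathbb E\,V(Z_0,t+h)=\sup_{\Theta\in\mathcal U_t}\big\{J(\Theta)+\mathbb E\,V(Z_{\Theta_t},h)\big\},\tag{1}$$
*and the restriction to $[0,t]$ of any optimal policy for horizon $t+h$ attains the supremum.*

## 4. Analytical Results

Assumptions 1 and 2 are in force in §4.1. We verify Assumption 2 for each model considered afterwards.

### 4.1. Structure of the Optimal Policy

Optimal policies need not be unique, but there is a canonical one.

**Proposition 1.** *In every realization and for every $t$, there is an optimal policy $\bar\Theta^t$ such that every optimal $\Theta\in\mathcal U_t$ satisfies $\Theta\le\bar\Theta^t$ almost surely.*

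This greatest optimal policy obeys a feedback rule.

**Proposition 2.** *There is a Borel function $a^*:E\times(0,\infty)\to[0,\bar a]$ such that, in every realization started at $z$,*
$$a^*(z,t)=\limsup_{n\to\infty}n\,\mathbb E\,\bar\Theta^t_{1/n},$$
*and almost surely $\frac{d}{du}\bar\Theta^t_u=a^*(Z_{\bar\Theta^t_u},t-u)$ for almost every $u\in[0,t]$.*

We call $a^*$ the *optimal speed*.

**Remark 1.** If $R(f(s))=r(s)$ for all $s$, then speed $a$ is delivered by the single rate $\max f^{-1}(\{a\})$, which increases in $a$. Statements about $a^*$ are then statements about production rates.

If $R$ is linear, which is the bang-bang condition of Drent et al. (2024, Proposition 5), then $J$ depends only on $\Theta_t$. Hence $\bar\Theta^t_u=\min\{\bar au,\bar\Theta^t_t\}$, so the machine runs at rate $\bar s$ until it is shut down.

Neither case uses time-sharing, and together they cover all power functions $r$ and $f$.

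We next define what it means for one state to be worse than another. To compare two models with the same $R$, take the disjoint union of their state spaces.

**Definition 1.** We write $z\preceq\tilde z$ if there are realizations $Z$ and $\tilde Z$ with a common filtration, started at $z$ and $\tilde z$, such that almost surely
$$\tilde\zeta\le\zeta\qquad\text{and}\qquad k(Z_\theta)\le k(\tilde Z_\theta)\ \text{ for all }\theta<\tilde\zeta .$$

Extra time is worth more to the better system.

**Proposition 3.** *If $z\preceq\tilde z$, then $V(z,t)-V(\tilde z,t)$ is nonnegative and increasing in $t$.*

Monotonicity in time needs a further condition. Let
$$H(p)=\max_{0\le a\le\bar a}\{R(a)-pa\},\qquad w(z)=H(k(z))\,\mathbf 1\{z\notin D\},$$
so that $w$ is the best instantaneous profit rate. We use either of two conditions, each required in every realization.

- **(A)** Almost surely, $Z_\theta\preceq Z_{\theta'}$ for all $\theta\le\theta'$.
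- **(B)** The process $k(Z)$ is right-continuous, and $w(Z)$ is a supermartingale. Moreover, $w(Z_{S_n})\to w(Z_S)$ almost surely whenever stopping times $S_n$ increase to a bounded $S$.

Condition (A) says that usage never brings good news. Condition (B) allows good news as long as the instantaneous profit rate does not rise on average.

**Proposition 4.** *Suppose (A) or (B) holds. For $h\ge0$ and bounded stopping times $S_1\le S_2$,*
$$\mathbb E\,V(Z_{S_2},h)\le\mathbb E\,V(Z_{S_1},h).\tag{2}$$
*Moreover, $V(z,t)$ is concave in $t$.*

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(i) Let $z\preceq\tilde z$. In the coupling of Definition 1, every optimal policy for $(\tilde z,t)$ lies almost surely below the greatest optimal policy for $(z,t)$ on all of $[0,t]$. In particular, $a^*(\tilde z,t)\le a^*(z,t)$.*

*(ii) Suppose (A) or (B) holds. In every realization started at $z$ and for every $h\ge0$, almost surely $\bar\Theta^{t+h}_u\le\bar\Theta^t_u$ for all $u\le t$. In particular, $a^*(z,t)$ is decreasing in $t$.*

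The pathwise statements say more than the ordering of speeds. A better machine is run harder, so it may later be the more worn of the two and run more slowly. Part (i) shows that its cumulative usage nevertheless never falls behind.

### 4.2. Lévy Deterioration

In the rest of the paper, the system has a deterioration level $x\ge0$ and fails when $x\ge\xi$. The maintenance cost is
$$c(x)=\varphi(x)+K\,\mathbf 1\{x\ge\xi\},\tag{3}$$
where $K\ge0$ and $\varphi:[0,\infty)\to\mathbb R$ is increasing, convex and Lipschitz. Constant $\varphi$ gives the two-level structure with one preventive and one corrective cost.

**Corollary 1.** *Let deterioration be a driftless increasing Lévy process in usage, with Lévy measure $\Pi$ and $\int y\,\Pi(dy)<\infty$. Let the cost be (3). Then Assumption 2 and condition (A) hold, and $(x,\Pi)\preceq(\tilde x,\tilde\Pi)$ whenever*
$$x\le\tilde x\qquad\text{and}\qquad\Pi((y,\infty))\le\tilde\Pi((y,\infty))\ \text{ for all }y>0 .$$
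*Hence the optimal speed is decreasing in $x$, in $t$, and in the tail of $\Pi$. For $\Pi=\lambda\Pi_0$, it is decreasing in the base rate $\lambda$.*

Concavity of $V$ also makes the average profit $(V(0,T)-c(0))/T$ quasi-concave in the maintenance interval $T$, because each set $\{T>0:V(0,T)-c(0)\ge gT\}$ is an interval. This extends the unimodality result of Drent et al. (2024, Theorem 2).

**Remark 2 (the Poisson case).** Take $\Pi=\lambda\delta_1$ and $K=0$, and let $\varphi$ extend an increasing convex cost on $\{0,\dots,\xi\}$ piecewise linearly. Since $H(p)=\max_s\{r(s)-pf(s)\}$, time-sharing leaves the HJB equations of Drent et al. unchanged. In their notation, $\partial_tV(x,t)=H(\lambda\Delta_\lambda(x,t))$ for $x<\xi$, where $\Delta_\lambda(x,t)$ is the profit lost through one more shock.

By Propositions 3 and 4, this derivative decreases in $x$, $t$ and $\lambda$. The function $H$ is strictly decreasing where it is positive, and the largest maximizing $s$ decreases in $p$. Choosing that maximizer when $H>0$, and $s=0$ otherwise, recovers their Theorem 1 under Assumption 1, without time-sharing.

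This also repairs a step in the arXiv proof of monotonicity in $\lambda$. That proof uses their Proposition 4, which asserts that $\Delta_\lambda$ increases in $\lambda$. The assertion fails for $\xi=\bar s=1$, $r(s)=f(s)=s$ and zero maintenance cost, where $\Delta_\lambda(0,t)=(1-e^{-\lambda t})/\lambda$.

## 5. Unit-to-Unit Variability: The Bayes-Optimal Policy

### 5.1. Monotonicity in Deterioration and Belief

We consider two models in which a parameter is learned from the observed deterioration.

In the *shock model*, shocks arrive at an unknown rate $\Lambda$ per unit of usage. Their sizes are independent of each other, of $\Lambda$ and of the arrivals, with a known law $F$ on $(0,\infty)$ of finite mean. The prior $\pi$ is any law on $(0,\infty)$ with all moments finite. After $n$ shocks in usage $\tau$, the belief is
$$\pi_{n,\tau}(d\lambda)\propto\lambda^ne^{-\lambda\tau}\pi(d\lambda).$$
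We write $\pi\le_{lr}\tilde\pi$ if the two laws have densities with respect to a common measure satisfying $p(\lambda')\tilde p(\lambda)\le p(\lambda)\tilde p(\lambda')$ for $\lambda<\lambda'$.

In the *gamma model* (Lawless and Crowder 2004), deterioration has Lévy density $y^{-1}e^{-\eta y}$. The unknown $\eta$ has a gamma belief with shape $\alpha>1$ and rate $\beta$. Usage $\theta$ with total damage $y$ updates $(\alpha,\beta)$ to $(\alpha+\theta,\beta+y)$.

The state now includes the belief, so $a^*$ is Bayes-optimal and accounts for the information that production generates.

**Theorem 2.** *With cost (3), both models satisfy Assumption 2. Theorem 1(i) applies, and so $a^*(\tilde z,t)\le a^*(z,t)$ for all $t$, in the following cases:*

*(a) the shock model, with $z=(x,\pi)$, $\tilde z=(\tilde x,\tilde\pi)$, $x\le\tilde x$ and $\pi\le_{lr}\tilde\pi$;*

*(b) the gamma model, with $z=(x,\alpha,\beta)$, $\tilde z=(\tilde x,\tilde\alpha,\tilde\beta)$, $x\le\tilde x$, $\alpha\ge\tilde\alpha$ and $\beta\le\tilde\beta$.*

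In the shock model, the optimal speed therefore decreases in the number of shocks and increases in the usage over which they occurred. If $\pi$ is supported in $[\lambda_1,\lambda_2]\subset(0,\infty)$, the Bayes-optimal speed lies between the optimal speeds for those two known rates.

### 5.2. Monotonicity in Time under Learning

Usage without a shock is good news, so we cannot rely on condition (A). Condition (B) turns out to give an exact answer in the parametric family used in the numerical studies of Drent et al. (2024).

Consider the shock model with unit shocks, an integer $\xi\ge1$, constant $\varphi$, and
$$r(s)=s^\nu,\qquad f(s)=s^\gamma,\qquad \nu,\gamma>0 .$$
The state is $(x,\tau)\in\{0,\dots,\xi\}\times[0,\infty)$, with belief $\pi_{x,\tau}$. Let $m(\tau)$ and $\sigma^2(\tau)$ be the mean and variance of $\pi_{\xi-1,\tau}$, the belief one shock before failure.

**Theorem 3.** *In this model, $a^*((x,\tau),t)$ is decreasing in $t$ for all states $(x,\tau)$ and all $K\ge0$ if and only if*
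$$\frac{\sigma^2(\tau)}{m(\tau)^2}\le\frac{(\gamma-\nu)^+}{\nu}\qquad\text{for all }\tau\ge0.\tag{4}$$
*For a gamma prior with shape $\alpha_0$, condition (4) is equivalent to $(\alpha_0+\xi-1)(\gamma-\nu)\ge\nu$.*

A longer horizon makes the remaining life more valuable, which favors caution. It also leaves more time to profit from discovering that the machine is a good one, which favors production. Condition (4) is the exact balance between these effects. In the bang-bang regime $\nu\ge\gamma$, every nondegenerate prior breaks monotonicity in time for some failure surcharge.

## 6. Concluding Remarks

With costs of the form (3), the monotone structure of condition-based production extends from Poisson deterioration to all driftless increasing Lévy processes with finite mean. It also holds at the level of entire usage paths. In two standard learning models, monotonicity in deterioration and belief persists. Monotonicity in time is more fragile, and Theorem 3 locates its boundary for unit shocks, two-level costs and power functions.

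The analysis concerns a single machine whose production rate affects only the speed of deterioration. It does not cover loads that change the sizes of shocks, or several machines serving a common demand.

## Appendix A. Proofs of Statements

Two facts are used throughout.

*Shifts.* For a bounded stopping time $S$, the process $Z_{S+\cdot}$ with filtration $(\mathcal G_{S+\theta})$ is a realization. A variable $S'\ge0$ is a stopping time of this filtration exactly when $S+S'$ is a $(\mathcal G_\theta)$-stopping time. Hence policies can be split and concatenated at any calendar time.

*Exchange.* Two Lipschitz paths have equal derivatives almost everywhere on the set where they coincide. So the derivatives of $\Theta\vee\Psi$ and $\Theta\wedge\Psi$ are almost everywhere a permutation of those of $\Theta$ and $\Psi$. With $I(\Theta)=\int R(\dot\Theta_u)\,du$, this gives
$$I(\Theta\vee\Psi)+I(\Theta\wedge\Psi)=I(\Theta)+I(\Psi).\tag{5}$$

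### A.1. Proof of Lemma 1

We prove slightly more, for use in §A.3. Fix $t>0$, $h\in[0,t]$ and $\varepsilon\ge0$, and put
$$\Phi_\varepsilon(\Theta)=I(\Theta)-A_{\Theta_t}+\varepsilon\Theta_h .$$
We construct a bounded Borel function $U_\varepsilon=U_\varepsilon(\cdot,t,h)\ge0$ such that, in every realization:

- (a) $\mathbb E[\Phi_\varepsilon(\Theta)\mid\mathcal G_0]\le U_\varepsilon(Z_0)$ for all $\Theta\in\mathcal U_t$;
- (b) for each $\eta>0$, some $\Theta\in\mathcal U_t$ has $\mathbb E[\Phi_\varepsilon(\Theta)\mid\mathcal G_0]\ge U_\varepsilon(Z_0)-\eta$.

*Grid policies.* Let $\delta=1/n\le\bar at$. At usage $j\delta$, a grid policy chooses a $\mathcal G_{j\delta}$-measurable duration
$$d_j\in\{d\in\delta^2\mathbb N:d\ge\delta/\bar a\}\cup\{\infty\}.$$
It then crosses cell $j$, the interval $[j\delta,(j+1)\delta]$, at constant speed $\delta/d_j$. The path is cut off at time $t$ and at usage $\zeta$. This defines an element of $\mathcal U_t$.

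Given $\mathcal G_{j\delta}$, the expected contribution of cell $j$ to $\Phi_\varepsilon$ is a Borel function of $Z_{j\delta}$, the elapsed time and $d_j$. Optimizing over grid policies is therefore a Markov decision problem with finitely many stages and countably many actions. Backward induction yields Borel $\eta$-optimal decision rules and a Borel value $U^{(n)}_\varepsilon$, which depends only on $(P_z)$ and lies in $[0,(R(\bar a)+\varepsilon\bar a)t]$.

Set $U_\varepsilon=\sup_nU^{(n)}_\varepsilon$. Choosing $n$ as a Borel function of $Z_0$ proves (b).

*Approximation.* Let $\Theta\in\mathcal U_t$. Put $\ell=\lfloor\Theta_t/\delta\rfloor$ and $T_j=\inf\{u\le t:\Theta_u\ge j\delta\}$, with $\inf\emptyset=\infty$. Since $\{T_j\le u\}=\{\Theta_u\ge j\delta\}$ for $u\le t$, the variable $T_j$ is $\mathcal G_{j\delta}$-measurable.

Define a grid policy $\Psi$ as follows. Take $d_0=\delta/\bar a$. For $j\ge1$, take $d_j=T_j-T_{j-1}$ if $T_j<\infty$, and $d_j=\infty$ otherwise. Round the finite durations up to $\delta^2\mathbb N$.

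Before the cut-offs, this path ends at usage $(\ell+1)\delta$. For $j\le\ell$, it reaches $(j+1)\delta$ by time $T_j+C\delta$, where $C=1/\bar a+\bar at+1$. Consequently,
$$\Psi_t\le\Theta_t+\delta,\qquad\Psi_h\ge\Theta_h-C\bar a\delta .$$

The map $d\mapsto dR(\delta/d)$ is increasing. By Jensen's inequality, cells $1,\dots,\ell$ therefore earn, before the cut-offs, at least what $\Theta$ earns on $[0,T_\ell]$. The cut-off at time $t$ loses at most $C\delta R(\bar a)$.

Again by Jensen's inequality, a portion of a path within $[0,t]$ over which usage grows by at most $\delta$ earns at most $tR(\delta/t)$. This bounds the revenue of $\Theta$ after $T_\ell$. It also bounds the loss from the cut-off at $\zeta\ge\ell\delta$. Hence
$$\Phi_\varepsilon(\Theta)\le\Phi_\varepsilon(\Psi)+2tR(\delta/t)+C\delta\big(R(\bar a)+\varepsilon\bar a\big)+A_{\Theta_t+\delta}-A_{\Theta_t}.$$
The error terms tend to zero in $L^1$ as $n\to\infty$, and $\mathbb E[\Phi_\varepsilon(\Psi)\mid\mathcal G_0]\le U_\varepsilon(Z_0)$. This proves (a).

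*Conclusion.* Let $V=U_0$ and $V(\cdot,0)=0$. A policy can be extended by idling at no cost. Since $k\ge0$, truncating it loses at most $R(\bar a)$ per unit of time removed after time $h$. So $U_\varepsilon$ is $R(\bar a)$-Lipschitz in $t\ge h$, and it is jointly Borel in $(z,t)$.

Finally, split policies at time $t$ and apply (a) and (b) in the realization shifted by $\Theta_t$. This gives (1) and the claim about attainment. ∎

### A.2. Proof of Proposition 1

The set $\mathcal U_t$ is closed under $\vee$ and $\wedge$. It is also closed under monotone limits, because the filtration is right-continuous.

The functional $I(\Theta)$ is the infimum, over partitions of $[0,t]$, of $\sum\Delta u\,R(\Delta\Theta/\Delta u)$. Indeed, each sum is at least $I(\Theta)$ by Jensen's inequality, and the dyadic sums converge to it. So $I$ is upper semicontinuous under pointwise convergence. Since $I$ is bounded and $A$ is continuous and integrable, $J(\lim\Theta^n)\ge\limsup J(\Theta^n)$ for monotone sequences.

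Let $L(\Theta)=\sup J-J(\Theta)\ge0$. By (5),
$$L(\Theta\vee\Psi)+L(\Theta\wedge\Psi)=L(\Theta)+L(\Psi).$$
Induction and semicontinuity give $L(\sup_{j\ge n}\Theta^j)\le\sum_{j\ge n}L(\Theta^j)$. Letting $n\to\infty$ shows that
$$\sum_nL(\Theta^n)<\infty\quad\Longrightarrow\quad\limsup_n\Theta^n\text{ is optimal}.\tag{6}$$
In particular, optimal policies exist, and the supremum of countably many of them is optimal.

Take optimal policies $\Theta^n$ for which $\mathbb E\int_0^t\Theta^n_u\,du$ tends to its supremum over optimal policies. Then $\bar\Theta^t=\sup_n\Theta^n$ is optimal and attains this supremum. If $\Theta$ is optimal, so is $\Theta\vee\bar\Theta^t$. By maximality and path continuity, it equals $\bar\Theta^t$ almost surely. ∎

### A.3. Proof of Proposition 2

We use an envelope argument. As a supremum of affine functions of $\varepsilon$ with slopes in $[0,\bar ah]$, the value $U_\varepsilon(z,t,h)$ is convex in $\varepsilon$. Therefore
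$$M(z,t,h)=\lim_{\varepsilon\downarrow0}\frac{U_\varepsilon(z,t,h)-V(z,t)}{\varepsilon}$$
exists as a decreasing limit, lies in $[0,\bar ah]$, and is Borel in $(z,t)$. We claim that in every realization
$$\mathbb E[\bar\Theta^t_h\mid\mathcal G_0]=M(Z_0,t,h).\tag{7}$$

By optimality and (a), $\mathbb E[\Phi_0(\bar\Theta^t)\mid\mathcal G_0]=V(Z_0,t)$. Applying (a) with $\varepsilon>0$ then gives "$\le$" in (7).

For the converse, let $\varepsilon_n=2^{-n}$ and choose $\Theta^n$ by (b) with $\varepsilon=\varepsilon_n$ and $\eta=\varepsilon_n^2$. Then
$$L(\Theta^n)\le\varepsilon_n\bar ah+\varepsilon_n^2,\qquad\mathbb E\,M(Z_0,t,h)\le\mathbb E\,\Theta^n_h+\varepsilon_n .$$
By (6), $\limsup\Theta^n$ is optimal, so it lies below $\bar\Theta^t$. Fatou's lemma gives $\mathbb E\,M(Z_0,t,h)\le\mathbb E\,\bar\Theta^t_h$, which proves (7).

Define $a^*(z,t)=\limsup_nnM(z,t,1/n)$. Fix $u\in(0,t)$ and let $S=\bar\Theta^t_u$. The continuation of $\bar\Theta^t$ after time $u$ is the greatest optimal policy in the realization shifted by $S$. Otherwise, concatenation would contradict the optimality or the maximality of $\bar\Theta^t$. By (7), for $1/n\le t-u$,
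$$\mathbb E\big[n(\bar\Theta^t_{u+1/n}-\bar\Theta^t_u)\mid\mathcal G_S\big]=nM(Z_S,t-u,1/n).$$

For almost every $u$, the path is almost surely differentiable at $u$. The derivative is $\mathcal G_S$-measurable, since it equals the left derivative. Conditional dominated convergence shows that it equals $a^*(Z_S,t-u)$ almost surely. Fubini's theorem completes the proof. ∎

### A.4. Proof of Proposition 3

Work in the coupling of Definition 1, and mark quantities for the worse system with a tilde. Let $t\le T$. Let $\Theta$ be the greatest optimal policy for $(z,t)$, preceded by $T-t$ units of idling. Let $\Psi$ be any optimal policy for $(\tilde z,T)$.

Since $\Psi_T\le\tilde\zeta\le\zeta$, the path $\Theta\vee\Psi$ is a policy for $(z,T)$. The path $\Theta\wedge\Psi$ vanishes on $[0,T-t]$ and stays below $\tilde\zeta$, so it is a delayed policy for $(\tilde z,t)$.

By (5), the exchange preserves total revenue. It changes total cost by
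$$\mathbf 1\{\Theta_T<\Psi_T\}\int_{\Theta_T}^{\Psi_T}\big(k(Z_\theta)-k(\tilde Z_\theta)\big)\,d\theta\le0 .$$
Therefore
$$V(z,t)+V(\tilde z,T)\le J(\Theta\vee\Psi)+\tilde J(\Theta\wedge\Psi)\le V(z,T)+V(\tilde z,t).\tag{8}$$
So $V(z,\cdot)-V(\tilde z,\cdot)$ is increasing, and it vanishes at $0$. ∎

### A.5. Proof of Proposition 4

*Inequality (2).* Under (A), it follows from Proposition 3. Assume (B). Since $Z$ is constant after $\zeta$, we may take $S_1\le S_2\le\zeta$. The functions $v_i(t)=\mathbb E\,V(Z_{S_i},t)$ are Lipschitz and vanish at $0$. It suffices to prove $v_2'(t)\le v_1'(t)$ at every $t>0$ where both derivatives exist.

Let $Y^i$ be $S_i$ plus the greatest optimal policy for horizon $t$ in the realization shifted by $S_i$. The path $Y^1\wedge Y^2$ is admissible from $S_1$, and $Y^1\vee Y^2$ is admissible from $S_2$. By (5), their profits have the same sum as those of $Y^1$ and $Y^2$, so both are optimal. Maximality of $Y^2$ gives $Y^1\le Y^2$. As $w(Z)$ is a bounded right-continuous supermartingale, optional sampling yields
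$$\mathbb E\,w(Z_{Y^2_t})\le\mathbb E\,w(Z_{Y^1_t}).\tag{9}$$

Next, $\liminf_{\delta\downarrow0}V(z,\delta)/\delta\ge w(z)$ for every $z$. This is trivial for $z\in D$. For $z\notin D$, run at constant speed $a$ until failure or until $k(Z)$ first exceeds $k(z)+1$. Both occur at almost surely positive usage. So the realized profit over horizon $\delta$, divided by $\delta$, is bounded and tends to $R(a)-ak(z)$.

By (1), $v_1(t+\delta)\ge v_1(t)+\mathbb E\,V(Z_{Y^1_t},\delta)$. Fatou's lemma gives
$$v_1'(t)\ge\mathbb E\,w(Z_{Y^1_t}).\tag{10}$$

On the other hand, truncating $Y^2$ at time $t-\delta$ shows that
$$v_2(t)-v_2(t-\delta)\le\mathbb E\int_{t-\delta}^t\big(R(\dot Y^2_u)-k(Z_{Y^2_u})\dot Y^2_u\big)\,du\le\int_{t-\delta}^t\mathbb E\,w(Z_{Y^2_u})\,du .$$
Here we used that $\dot Y^2=0$ after failure. The continuity requirement in (B) now gives $v_2'(t)\le\mathbb E\,w(Z_{Y^2_t})$. Together with (9) and (10), this proves (2).

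*Concavity.* Let $t\le T$ and $h\ge0$. Let $\Theta$ be $\bar\Theta^t$ preceded by $T-t$ units of idling, and let $\Psi$ be the restriction of $\bar\Theta^{T+h}$ to $[0,T]$. By Lemma 1, (5) and (2),
$$\begin{aligned}V(z,t)+V(z,T+h)&=J(\Theta)+J(\Psi)+\mathbb E\,V(Z_{\Psi_T},h)\\&\le J(\Theta\vee\Psi)+\big\{J(\Theta\wedge\Psi)+\mathbb E\,V(Z_{\Theta_T\wedge\Psi_T},h)\big\}\\&\le V(z,T)+V(z,t+h).\end{aligned}\tag{11}$$
The last step uses (1) and the fact that $\Theta\wedge\Psi$ is a delayed policy for horizon $t$. Thus the continuous function $V(z,\cdot)$ has decreasing increments, so it is concave. ∎

### A.6. Proof of Theorem 1

For (i), take $T=t$ in (8). The two outer expressions agree, so $\Theta\vee\Psi$ is optimal for $(z,t)$. Since $\Theta$ is the greatest optimal policy, $\Psi\le\Theta$ almost surely.

For (ii), take $T=t$ in (11). Again $\Theta\vee\Psi$ is optimal for $(z,t)$, so $\bar\Theta^{t+h}\le\bar\Theta^t$ on $[0,t]$ almost surely.

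The statements about $a^*$ follow from its formula in Proposition 2, which holds in every realization. ∎

### A.7. Proof of Corollary 1

Let $Z$ be the deterioration level stopped at $\zeta$. For $x<\xi$, put
$$k(x)=\int\big(c(x+y)-c(x)\big)\,\Pi(dy)<\infty .$$

*Assumption 2.* Start at $x<\xi$. We first check that $Z_{\zeta-}<\xi$ almost surely on $\{\zeta<\infty\}$. This is clear for finite $\Pi$. For infinite $\Pi$, Kesten's theorem states that a driftless increasing Lévy process strictly overshoots any fixed level above its starting point, so $Z_\zeta>\xi$ almost surely (Bertoin 1996, Theorem III.4). By quasi-left-continuity, $Z_{\zeta-}=\xi$ would force $Z_\zeta=\xi$, which proves the claim.

Since $\varphi$ is Lipschitz and $Z$ increases only by jumps, $c(Z_\theta)-c(x)$ is therefore the sum of $c(Z_v)-c(Z_{v-})$ over $v\le\theta$. The compensation formula gives $\mathbb E\,c(Z_S)=c(x)+\mathbb E A_S$. Both sides are finite because $\int y\,\Pi(dy)<\infty$.

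*Coupling.* Take a Poisson random measure with intensity $d\theta\,dv$ on $(0,\infty)^2$. At each point $(\theta,v)$, let $Z$ jump by
$$y(v)=\inf\{y>0:\Pi((y,\infty))\le v\},$$
and let $\tilde Z$ jump by the corresponding $\tilde y(v)\ge y(v)$. Stop each process at its own failure. Both are realizations in the filtration of the random measure. Moreover, $\tilde\zeta\le\zeta$, and $Z\le\tilde Z<\xi$ before $\tilde\zeta$.

For $x<\xi$, the increment
$$c(x+y)-c(x)=\varphi(x+y)-\varphi(x)+K\,\mathbf 1\{x+y\ge\xi\}\tag{12}$$
is nonnegative and increasing in both $x$ and $y$. Substituting $y(v)$ and $\tilde y(v)$ and integrating over $v$ orders the cost rates as Definition 1 requires.

Condition (A) follows because $Z$ is increasing. Theorem 1 gives the remaining claims. ∎

### A.8. Proof of Theorem 2

*(a)* For a fixed prior, index the state by $(x,n,\tau)$. Let $\mu$ denote the mean of the current belief. In the observation filtration, shocks have intensity $\mu$. The compensation formula gives Assumption 2 with
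$$k=\mu\int\big(c(x+y)-c(x)\big)\,F(dy)\qquad(x<\xi).$$

Take a Poisson random measure with intensity $d\theta\,dv\,F(dy)$ on $(0,\infty)^3$. A system receives a shock of size $y$ at the point $(\theta,v,y)$ if $v$ is at most the mean of its belief just before $\theta$. Each system then has the intensity, and hence the law, of its own mixed Poisson model, so it does not explode. Stopped at failure, each is a realization in the filtration of the random measure.

Until the first failure, the beliefs remain ordered by $\le_{lr}$. To see this, argue by induction over the shocks.

- Between shocks, both densities are multiplied by the same exponential factor, which preserves the order.
- The order implies $\mu\le\tilde\mu$, so every shock to the first system also hits the second.
- A common shock multiplies both densities by $\lambda$. A shock to the second system alone multiplies only $\tilde p$ by $\lambda$. Both operations preserve the order.

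The deterioration levels therefore also remain ordered, so $\tilde\zeta\le\zeta$. The cost rates are ordered by (12) and $\mu\le\tilde\mu$. Thus $z\preceq\tilde z$.

*(b)* Averaging the Lévy density over the current belief gives the jump intensity $y^{-1}(1+y/\beta)^{-\alpha}\,dy$ in the observation filtration. Conditionally on $\eta$, §A.7 shows that $Z$ reaches the failure level by a jump from below. The mean damage over usage $\theta$ is $\theta\beta/(\alpha-1)<\infty$. So Assumption 2 holds with
$$k(x,\alpha,\beta)=\int_0^\infty\big(c(x+y)-c(x)\big)\,y^{-1}(1+y/\beta)^{-\alpha}\,dy\qquad(x<\xi).$$
By (12), $k$ increases in $x$ and $\beta$ and decreases in $\alpha$.

Write the unstopped state at usage $\theta$ as
$$\big(x+\beta(e^{W_\theta}-1),\ \alpha+\theta,\ \beta e^{W_\theta}\big).$$
Substituting $y=\beta e^{W_{\theta-}}(e^v-1)$ shows that the jumps of the pure-jump process $W$ have compensator
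$$e^{-(\alpha+\theta)v}(1-e^{-v})^{-1}\,dv\,d\theta .$$
A jump measure whose compensator is deterministic and continuous in time is Poisson (Jacod and Shiryaev 2003, Theorem II.4.8).

This intensity decreases in $\alpha$, so we may construct $W$ by thinning the jumps of $\tilde W$. Then $W\le\tilde W$, and the three assumed inequalities between the states persist. Hence $z\preceq\tilde z$. ∎

### A.9. Proof of Theorem 3

Let $\kappa=\nu/\gamma$. If $\kappa<1$, then $R(a)=a^\kappa$. If $\kappa\ge1$, then $R(a)=\rho a$ with $\rho=\bar a^{\kappa-1}$. In both cases,
$$k(x,\tau)=Km(\tau)\,\mathbf 1\{x=\xi-1\},\qquad m'(\tau)=-\sigma^2(\tau).$$
For a gamma prior, $\sigma^2/m^2=1/(\alpha_0+\xi-1)$, which gives the last claim of the theorem.

*Sufficiency.* If $\kappa\ge1$, condition (4) forces a degenerate prior, and Corollary 1 applies.

Let $\kappa<1$. We verify (B). The functions $k$ and $w$ are continuous on the state space, and $Z$ is quasi-left-continuous because its jumps have an intensity. It remains to show that the bounded process $w(Z)$ has nonpositive drift.

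For $x<\xi-1$, the function $w$ equals its maximum $R(\bar a)$, so the drift is nonpositive. For $x=\xi-1$, put $p=Km$ and let $a\in(0,\bar a]$ be the unique maximizer in $H(p)$. Then $H'(p)=-a$ and $\kappa a^{\kappa-1}\ge p$. The second relation gives $H(p)\ge pa(1-\kappa)/\kappa$. By (4), the drift satisfies
$$\frac{d}{d\tau}H(Km(\tau))-mH(Km)=aK\sigma^2-mH(Km)\le aK\Big(\sigma^2-\frac{1-\kappa}{\kappa}m^2\Big)\le0 .$$
Theorem 1(ii) now applies.

*Necessity.* Suppose (4) fails at $\tau$. Start at $z=(\xi-1,\tau)$, and write $m=m(\tau)$ and $\sigma^2=\sigma^2(\tau)$. The survival function
$$Q(\theta)=\mathbb P(\zeta>\theta)=\int e^{-\lambda\theta}\,\pi_{\xi-1,\tau}(d\lambda)$$
is positive, with $Q'(0)=-m$ and $Q''(0)=m^2+\sigma^2$.

Use the completed natural filtration. It is trivial on $\{\zeta>\theta\}$ at usage $\theta$. Hence every policy has the form $\Theta_u=\theta_u\wedge\zeta$, where $\theta_u$ is a deterministic path with speed in $[0,\bar a]$. Its profit is
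$$\int_0^tQ(\theta_u)R(\dot\theta_u)\,du-K\big(1-Q(\theta_t)\big).\tag{13}$$

*Case $\kappa\ge1$.* The prior is nondegenerate, so $m(\cdot)$ is strictly decreasing. Expression (13) equals $g(\theta_t)$, where
$$g(y)=\int_0^yQ(\theta)\big(\rho-Km(\tau+\theta)\big)\,d\theta .$$
For $K=\rho/m$, we have $g(1)>0$. Choose $K$ slightly larger, so that $g(1)>0$ still holds while $g<0$ on some interval $(0,y_0]$.

For $t\le y_0/\bar a$, the only optimal policy is to idle, so $a^*(z,t)=0$. For $t=1/\bar a$, the optimal terminal usage is positive, so $a^*(z,t)=\bar a$ by Remark 1. Thus $a^*(z,\cdot)$ is not decreasing.

*Case $\kappa<1$.* Choose $K$ so large that the solution $a_0$ of $\kappa a_0^{\kappa-1}=Km$ is less than $\bar a$. Let
$$B(\theta)=\int_0^\theta Q(v)^{1/\kappa}\,dv .$$
The revenue in (13) equals $\int_0^t\big(\frac{d}{du}B(\theta_u)\big)^\kappa du$. Put $b=B(\theta_t)/t$, which lies in $[0,B(\bar at)/t]$. By Jensen's inequality, (13) is at most $t\,g_t(b)$, where
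$$g_t(b)=b^\kappa-\frac Kt\Big(1-Q\big(B^{-1}(bt)\big)\Big).$$
Equality holds exactly when $\theta_u=B^{-1}(bu)$ for all $u$.

As $t\downarrow0$, the endpoint $B(\bar at)/t$ tends to $\bar a$, and $g_t(b)-(b^\kappa-Kmb)$ tends to zero uniformly in $b$. Since $a_0$ is the unique maximizer of $b^\kappa-Kmb$, all maximizers of $g_t$ tend to $a_0$.

For small $t$, these maximizers are therefore interior. The associated paths are feasible, because their speed is at most $b\,Q(\bar at)^{-1/\kappa}<\bar a$. So the greatest optimal policy is $B^{-1}(b_tu)\wedge\zeta$ for a maximizer $b_t$, and $a^*(z,t)=b_t$.

The first-order condition is
$$\kappa b_t^{\kappa-1}=K\,q\big(B^{-1}(b_tt)\big),\qquad q=-Q'Q^{-1/\kappa}.$$
Here $q(0)=m$ and, because (4) fails,
$$q'(0)=\frac{1-\kappa}{\kappa}m^2-\sigma^2<0 .$$
Thus $\kappa b_t^{\kappa-1}<Km$ for all small $t>0$, which means $b_t>a_0$. A decreasing function of $t$ cannot exceed its limit as $t\downarrow0$. Since $b_t\to a_0$, the speed $a^*(z,\cdot)$ is not decreasing. ∎
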